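# The output geometry of a language model determines its predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models with different vocabularies can be compared through the Fisher–Rao distances among their next-token distributions. Predictions determine these distances. We prove the converse for generic models, at a sharp threshold. The distance matrix of a softmax model determines all of its next-token probabilities, up to the naming of tokens, once the independent distances outnumber its degrees of freedom. With fewer distances than degrees of freedom, a continuum of models remains. For $V$ tokens and width $1\ll d\ll V$, the transition occurs at about $\sqrt{2Vd}$ contexts, far below the vocabulary size. Above it, the model is the unique smallest one with its geometry, and recovery within its family is Lipschitz. On a larger battery, a model with the same geometry, any vocabulary and width $d'\le V-2$ is a fixed splitting of the original tokens, with at most $d'-d$ exceptions. On a dense battery, the order of the distances already determines them up to scale.

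---

A model's next-token distributions on a battery of contexts define a matrix of Fisher–Rao distances. This matrix refers neither to activation coordinates nor to token names. Picozzi [1] used it for representational similarity analysis [2] and found a mean rank agreement of 0.88 among ten independently trained models, an output-level form of the Platonic Representation Hypothesis [3]. That work also proved that, on a common outcome space, similar predictions force similar distances. Interpreting shared geometry requires the opposite direction: if two models have the same distances, what else must they share?

At first sight they need share very little. The distances record only the Gram matrix of the root-probability vectors. Every small rotation of these vectors preserves it while mixing all tokens together. Identification would have to come from the low rank of the logits, and the logits cannot be read from the Gram matrix.

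Existing identifiability results for softmax models start from equal or nearby distributions on one labelled vocabulary [4–7]. Exponential families are determined by their Fisher metric together with their affine structure [8], but the affine structure is not observed here. Shared distances can identify a correspondence between data points [9], and non-negative factorisation of similarity matrices recovers interpretable dimensions empirically [10]. The closest theorem is that of Bendory, Dym, Edidin and Suresh [11]. They recover a generic matrix from its Gram matrix at the parameter-counting threshold, for a semi-algebraic prior that has first been moved by a generic linear or affine map. The softmax prior is fixed and transcendental, so their result does not apply to it.

Here we show that parameter counting decides identification for the softmax prior itself. The proof starts from Connelly's observation that generic configurations with equal measurements share their equilibrium stresses [12], an idea also used in matrix completion [13]. It then applies Ax's theorem on exponentials [14], which has entered algebraic statistics through Gibbs manifolds [15]. The new step is that a single shared stress forces linear relations with rational coefficients between the two models' logits. Symmetry spreads these relations over the whole table, and positivity reduces them to a permutation of tokens.

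## Results

### Distances determine predictions once they outnumber the parameters

A softmax model of size $(V,d)$ has $p(a\mid x)\propto\exp(w_a^\top h_x+b_a)$, with read-out rows $w_a\in\mathbb R^d$ and final hidden states $h_x\in\mathbb R^d$. On $n$ contexts, with $1\le d<\min(n,V)$, its probability table has

$$P=V-1+d(n+V-2-d)\tag{1}$$

degrees of freedom. The number of independent distances among $n$ distributions on $V$ outcomes is

$$N=N_V(n)=\begin{cases}\binom n2,&n\le V,\\ n(V-1)-\binom V2,&n\ge V.\end{cases}\tag{2}$$

If $N>P$, the distances of a generic model determine its entire probability table up to one permutation of tokens. If $N<P$, they leave a continuum of tables (Theorem 5). For $n\le V$, the condition $N>P$ reads

$$n>d+\tfrac12+\sqrt{2(d+1)V-d^2-3d-\tfrac74}.$$

At the dimensions of GPT-2, $V=50{,}257$ and $d=768$, this means that 9,527 contexts suffice and 9,526 do not. About 45 million distances then determine about 479 million probabilities. A matrix of Kullback–Leibler divergences would need at least 49,488 contexts (Remark 9).

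The same counting rule holds for models without a bias and for models with normalised hidden states, with $P$ replaced by the dimension of the family.

### The smallest model with a given geometry is unique and stable

Neither the vocabulary size nor the width has to be known. When $N>P$, a generic model is the only one with its distances among softmax models of all sizes having at most $P$ degrees of freedom. The distances therefore determine $V$, $d$, and the hidden states and read-out up to affine changes of coordinates (Corollary 6).

Recovery is also stable. With $S_{xa}=\sqrt{p(a\mid x)}$ and Fisher–Rao distance matrix $D$, a generic model has a finite constant $\Gamma$ such that

$$\min_{\Pi}\lVert S'-S\Pi\rVert_{\rm F}\le\Gamma\,\lVert D'-D\rVert_{\rm F}\tag{3}$$

for every model of the same size, where $\Pi$ ranges over token permutations. No bound on the second model's weights is required.

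### A wider model can alter only one token per extra dimension

Splitting each token into sub-tokens with fixed probabilities preserves Fisher–Rao distances. These are the congruent Markov embeddings of Chentsov's theorem [16]. For generic softmax models they are essentially the only way to preserve the geometry.

On $(d'+2)V$ generic contexts, any model of width $d'\le V-2$ with the same distances has $d'\ge d$. It is such a splitting outside at most $d'-d$ of the original tokens, however large its vocabulary. There are no exceptions when $d'\le d+1$, and the bound is attained for every $d'\ge d+2$ (Theorem 7).

### The order of the distances determines the distances

Rank correlation sees only how the distances are ordered, which in general leaves an unknown monotone link [17]. Ordinal embedding theorems remove this link for points that fill an open subset of Euclidean space [18]. Here the points fill only a $d$-dimensional submanifold of a $(V-1)$-sphere.

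The link is nevertheless fixed. On a dense battery, a second model with fewer than $\binom{V+1}2-1$ tokens that orders all pairs in the same way has proportional root-probability distances. With at most $V$ tokens, it has equal distances (Theorem 8).

## Discussion

For generic softmax models, output geometry is a complete invariant of next-token behaviour. It discards the names of tokens and, above the threshold, nothing else. Theorem 7 gives the corresponding statement across tokenizers. Exact agreement requires one vocabulary to be a context-independent splitting of the other, apart from the tokens paid for by extra width.

The results have limits. Genericity treats the hidden states as free parameters, and we do not prove that any particular trained network is generic. Some such hypothesis is necessary, and the constant in (3) is not uniform (Remark 9). The theorems therefore give no numerical error bound at an agreement of 0.88. They also supply no efficient reconstruction algorithm. When $N=P$ we prove only that finitely many tables remain, and the battery size in Theorem 7 is not claimed to be optimal.

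## Methods

**Tables and affinities.** Let $\mathcal H=\{X\in\mathbb R^{n\times V}:X\mathbf 1=0\}$ and $s(v)=e^v/\lVert e^v\rVert$, with the exponential taken entrywise. Every positive probability table has unique centred half-logits $X\in\mathcal H$ such that $S_x=s(X_x)$. The affinities are $C_{xy}=\langle S_x,S_y\rangle$, and $D_{xy}=2\arccos C_{xy}$. Write $\Phi(X)=(C_{xy})_{x<y}$. Its Jacobian $A$ has entries

$$\frac{\partial C_{xy}}{\partial X_{xa}}=S_{xa}(S_{ya}-C_{xy}S_{xa}).\tag{4}$$

Each row of $A$ is an element of $\mathcal H$. Primes always refer to a second model on the same battery.

**Logit families.** A *logit family* is a rational map $Z:\mathbb R^m\to\mathcal H$ without real poles. Its *dimension* $P$ is the maximal rank of its Jacobian $\partial Z$. We write $\rho(Z)$ for the maximal rank of the Jacobian of $\Phi\circ Z$.

The family is *exchangeable* if its image affinely spans $\mathcal H$ and every permutation of contexts or of tokens is induced by a permutation of the parameters. The softmax family

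$$Z=\tfrac12(HW^\top+\mathbf 1b^\top)(I-\mathbf 1\mathbf 1^\top/V)$$

is exchangeable. Its tables consist of a common row plus a doubly centred matrix of rank at most $d$, which gives (1). It remains exchangeable if the bias is removed. It also remains so if the hidden states are confined to a sphere of positive dimension, since such a sphere is the image of a Euclidean space under a rational map without real poles.

**Genericity.** The exceptional sets below are definable in the real exponential field. This structure is o-minimal [19] and has analytic cell decomposition [20]. A property holds *generically* if the set where it fails has empty interior. A definable set with empty interior is nowhere dense and Lebesgue null.

We use the standard dimension theory of definable sets [21]. Dimension adds over fibres, and sets of dimension zero are finite. The frontier of a set has smaller dimension than the set, as does the locus where it is not a $C^1$ manifold of top dimension. We also use *analytic selection*: if each $\theta$ in an open set admits a $\theta'$ satisfying a definable condition, then $\theta'$ can be chosen analytically on a smaller ball.

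**Formal differentials.** For a ball $U$, let $F$ be the fraction field of the real-analytic functions on $U$. Let $\delta:F\to\Omega_{F/\mathbb R}$ be the universal derivation into the Kähler differentials. It obeys the chain rule for algebraic functions, but not for the exponential. Elements of $F$ are algebraically independent over $\mathbb R$ exactly when their differentials are linearly independent over $F$. For analytic $y$, put

$$\sigma(y)=e^{-y}\,\delta(e^y),\qquad\omega(y)=\sigma(y)-\delta y.$$

Both maps are $\mathbb Q$-linear and vanish on constants, and $\sigma(y)=0$ only if $y$ is constant. Two published results are used.

- **Rosenlicht** [22, Proposition 4]. Suppose $\sum_l\gamma_l\,\delta u_l/u_l=\delta v$, where $u_l,v\in F$ and the real numbers $\gamma_l$ are linearly independent over $\mathbb Q$. Then each $u_l$ is algebraic over $\mathbb R$, and hence constant.
- **Ax** [14, Theorem 3]. Suppose no non-zero rational combination of the analytic functions $y_1,\dots,y_k$ is constant. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge k+\operatorname{rank}\partial y$.

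## Supplementary Note 1. Stresses and relations among exponentials

This note collects the three tools used for the threshold. The first is the differential-form step in Ax's proof, reproduced for completeness.

**Lemma 1 (relations among exponentials).** Let $y_1,\dots,y_k$ be analytic on $U$.

(a) The $F$-linear relations among the $\omega(y_i)$ are spanned by the vectors $r\in\mathbb Q^k$ for which $\sum_ir_iy_i$ is constant.

(b) Suppose the $y_i$ are rational functions of the coordinates $\theta_j$, and no non-zero rational combination of them is constant. Then the $\sigma(y_i)$ are linearly independent, so the $e^{y_i}$ are algebraically independent.

*Proof.* For (a), pass to a $\mathbb Q$-basis modulo constants. We must show that its forms $\omega(y_i)$ are independent. The partial derivatives act on differentials by

$$L_j(f\,\delta g)=\partial_jf\,\delta g+f\,\delta(\partial_jg),$$

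and $L_j\omega(y)=0$. Take a relation $\sum_if_i\omega(y_i)=0$ with minimal support and one coefficient equal to one. Applying $L_j$ gives a shorter relation, so every $f_i$ is constant.

Write $f_i=\sum_ln_{li}\gamma_l$, with integers $n_{li}$ and $\mathbb Q$-independent real numbers $\gamma_l$. For $u_l=\exp\sum_in_{li}y_i$, the relation becomes $\sum_l\gamma_l\,\delta u_l/u_l=\delta\sum_if_iy_i$. By Rosenlicht's result each $u_l$ is constant. Hence all $n_{li}$ vanish, a contradiction.

For (b), suppose $\sum_if_i\sigma(y_i)=0$. Then $\sum_if_i\omega(y_i)=\sum_jg_j\,\delta\theta_j$ for some $g_j\in F$. The $F$-linear contraction $\delta f\mapsto\partial_jf$ annihilates every $\omega(y)$, so $g_j=0$. Part (a) gives $f_i=0$. ∎

Fix an exchangeable family and a ball $U\subset\mathbb R^m$, and regard $X=Z(\theta)$ as a matrix over $F$. Its values on $U$ affinely span $\mathcal H$, by analyticity. Lemma 1(b) therefore applies to the $n(V-1)$ functions $X_{xa}-X_{xV}$.

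For a set $K$ of at least two contexts, let $\mathcal H_K$ be the tables supported on the rows in $K$. Let $A_K$ be the Jacobian of the affinities within $K$. There is an orthogonal decomposition

$$\mathcal H_K=\mathcal B_K\oplus\mathcal C_K.$$

Here $\mathcal B_K$ consists of the tables whose rows in $K$ are equal, and $\mathcal C_K$ of those with zero column sums. The subscript is omitted for the full battery.

**Lemma 2 (generic ranks).** Let $k=|K|$. Over $F$, the matrix $A_K$ has rank $N_V(k)$. If $\binom k2\ge V-1$, it is injective on $F\otimes\mathcal B_K$.

*Proof.* Divide row $xy$ of $A_K$ by $C_{xy}$. By (4), the entries become rational functions of the quantities $\exp(X_{xa}-X_{xV})$, which are algebraically independent. Each rank over $F$ therefore equals its generic value over all positive tables.

Suppose $S$, restricted to $K$, has full rank. If $k\le V$, the map $\dot S\mapsto\dot SS^\top+S\dot S^\top$ is onto the symmetric matrices. If $k\ge V$, its kernel is $\{SQ:Q^\top=-Q\}$. Restricting to variations that preserve the row norms gives rank $N_V(k)$ in both cases.

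Adding a common increment to column $a$ of $X$ changes $C_{xy}$ at the rate

$$2S_{xa}S_{ya}-C_{xy}(S_{xa}^2+S_{ya}^2).$$

Set $S_{xa}=\varepsilon t_{xa}$ for $a<V$. After division by $\varepsilon^2$, this rate tends to $-(t_{xa}-t_{ya})^2$ as $\varepsilon\to0$. The polynomials $(t_x-t_y)^2$, $x<y$, are linearly independent, so their value vectors at positive $t$ span $\mathbb R^{\binom k2}$. We can therefore choose $V-1$ columns $t_{\cdot a}$ with independent limits. Since $\dim\mathcal B_K=V-1$, this proves injectivity. ∎

Let $T$ be either $\partial Z$, with $K$ the full battery, or the inclusion of $\mathcal B_K$ in $\mathcal H_K$. A *stress* for $T$ is a vector $\lambda\in F^{\binom k2}$ with $\lambda^\top A_KT=0$.

**Lemma 3 (stresses reach every doubly centred table).** Suppose $\operatorname{rank}A_KT<\operatorname{rank}A_K$. Let $\mathcal W\subset\mathcal H_K$ be a real subspace such that $A_K^\top\lambda\in F\otimes\mathcal W$ for every stress $\lambda$. Then $\mathcal W\supset\mathcal C_K$.

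*Proof.* Take $\mathcal W$ smallest. It is non-zero by the rank hypothesis. A constant table $\xi\in\mathcal H_K$ is orthogonal to $\mathcal W$ exactly when $A_K\xi$ lies in the column space of $A_KT$ over $F$. This says that all minors of $[A_KT,\ A_K\xi]$ of size $\operatorname{rank}(A_KT)+1$ vanish on $U$, or equivalently on $\mathbb R^m$. By exchangeability, that condition is invariant under permutations of $K$ and of the tokens. Hence $\mathcal W$ is invariant.

The spaces $\mathcal B_K$ and $\mathcal C_K$ are inequivalent irreducible representations of the product of the two symmetric groups. It remains to exclude $\mathcal W=\mathcal B_K$.

Let $G=A_K^\top\lambda$, evaluated at any point of $U$ where it is defined. By (4), $G_{xa}=S_{xa}(LS)_{xa}$, where $L$ is the symmetric matrix with $L_{xy}=\lambda_{xy}$ and $L_{xx}=-\sum_{y\ne x}\lambda_{xy}C_{xy}$. If all rows of $G$ equal $g$, the symmetry of $S^\top LS$ gives

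$$g_c\sum_x\frac{S_{xa}}{S_{xc}}=g_a\sum_x\frac{S_{xc}}{S_{xa}}$$

for all tokens $a,c$. Both sums are positive, so all entries of $g$ have the same sign. They also sum to zero, so $g=0$. Thus $\mathcal W=\mathcal B_K$ would force $\mathcal W=0$. ∎

## Supplementary Note 2. The identification threshold

**Proof map.** The matching proposition first turns shared stresses into rational relations between the logits. It then shows that the relations act on each context separately, and finally that they form a permutation. The threshold, stability and minimality statements follow from it.

**Proposition 4 (matching models are relabellings).** Let $Z$ be exchangeable with $\binom{n-1}2\ge V\ge3$. Let $Z'$ be any logit family with $V'\le V$ tokens and

$$\rho(Z')\le\rho(Z)<N_V(n).$$

For generic $\theta$, every $\theta'$ with the same affinities has $V'=V$ and $S'=S\Pi$ for a permutation matrix $\Pi$.

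*Proof.* Suppose not. Analytic selection gives a ball $U$ and an analytic map $\theta'=\phi(\theta)$ with $C'=C$, along which the conclusion fails everywhere. Regard $X=Z(\theta)$ and $X'=Z'(\phi(\theta))$ as matrices over $F$. Write $\sigma=\sigma(X)$ and $\sigma'=\sigma(X')$, entrywise. The affinities are algebraic in the exponentials of the logits, so

$$\delta C=A\sigma=A'\sigma'.\tag{5}$$

*Step 1: rational relations.* Put $J=A\,\partial Z$ and $J'=A'\,\partial Z'$, the latter evaluated at $\phi$. Ordinary differentiation of $C=C'$ gives $J=J'\partial\phi$. Since

$$\operatorname{rank}J'\le\rho(Z')\le\rho(Z)=\operatorname{rank}J,$$

the two matrices have the same column space. Every stress $\lambda$ for $\partial Z$ therefore also satisfies $\lambda^\top J'=0$.

Put $G=A^\top\lambda$ and $G'=A'^\top\lambda$. Because $Z$ and $Z'$ are rational, $\delta X=\partial Z\,\delta\theta$ and $\delta X'=\partial Z'\,\delta\phi$. Hence $\langle G,\delta X\rangle=\langle G',\delta X'\rangle=0$. Together with (5), this gives

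$$\langle G,\omega(X)\rangle=\lambda^\top\delta C=\langle G',\omega(X')\rangle.$$

By Lemma 1(a), $(G,G')$ is an $F$-linear combination of pairs $(R,R')$ with rational entries for which $\langle R,X\rangle-\langle R',X'\rangle$ is constant. Centring the rows allows us to take $R\in\mathcal H$ and $R'\in\mathcal H'$.

By Lemmas 2 and 3, the real span of these tables $R$ contains $\mathcal C$. Since both spaces are defined over $\mathbb Q$, there is a linear map $\Lambda:\mathcal C\to\mathcal H'$ with rational coefficients such that $\langle R,X\rangle-\langle\Lambda R,X'\rangle$ is constant for every rational $R\in\mathcal C$. Applying $\sigma$ and extending linearly gives

$$\langle R,\sigma\rangle=\langle\Lambda R,\sigma'\rangle\qquad(R\in F\otimes\mathcal C).\tag{6}$$

*Step 2: the relations act within each context.* Let $\Sigma_K$ be the $F$-span of the entries of $\sigma$ in the rows $K$, and define $\Sigma'_K$ likewise. By Lemma 1(b), $\dim\Sigma_K=|K|(V-1)$.

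For $|K|\ge n-1$, Lemma 2 says that $A_K$ is injective on $F\otimes\mathcal B_K$. Equivalently, $\mathcal C_K$ and the rows of $A_K$ together span $F\otimes\mathcal H_K$. Thus

$$\Sigma_K=\operatorname{span}_F\bigl\{\langle R,\sigma\rangle\ (R\in\mathcal C_K),\ \ \delta C_{xy}\ (x,y\in K)\bigr\}.\tag{7}$$

On the full battery, (5)–(7) give $\Sigma\subset\Sigma'$. Since $\dim\Sigma'\le n(V'-1)$, it follows that $V'=V$ and that $R'\mapsto\langle R',\sigma'\rangle$ is injective on $F\otimes\mathcal H$. In particular, $\Sigma'=\bigoplus_x\Sigma'_{\{x\}}$.

Now let $K$ omit a single context $z$, and let $\lambda$ be a stress for the inclusion of $\mathcal B_K$. Then $R=A_K^\top\lambda$ lies in $F\otimes\mathcal C_K$, and

$$\langle\Lambda R,\sigma'\rangle=\langle R,\sigma\rangle=\sum_{x<y\text{ in }K}\lambda_{xy}\,\delta C_{xy}\in\Sigma'_K.$$

Hence row $z$ of $\Lambda R$ vanishes. This is a linear condition on $R$ with constant coefficients. Our hypotheses give $V-1<N_V(n-1)$, so Lemma 3 extends the condition to all of $\mathcal C_K$. By (7), $\Sigma_K\subset\Sigma'_K$. Intersecting over all $z\ne x$ yields $\Sigma_{\{x\}}\subset\Sigma'_{\{x\}}$.

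Take a rational vector $r\perp\mathbf 1$. Apply (6) to the table $R$ with $r$ in row $x$, with $-r$ in one other row, and zeros elsewhere. Comparing components in $\Sigma'_{\{x\}}$ gives $\langle r,\sigma_x\rangle=\langle(\Lambda R)_x,\sigma'_x\rangle$. So $\langle r,X_x\rangle-\langle(\Lambda R)_x,X'_x\rangle$ is constant.

Thus $X_x$ is an affine function of $X'_x$ whose linear part has rational coefficients. That linear part is invertible, because the values of $X_x$ affinely span $\mathbf 1^\perp$. Therefore

$$X'_x=M_xX_x+c_x,$$

where $c_x$ is constant and $M_x$ is a constant automorphism of $\mathbf 1^\perp$ with rational coefficients.

*Step 3: the relations are a permutation.* For $x\ne y$, the identity

$$\langle s(v),s(w)\rangle=\langle s(M_xv+c_x),\,s(M_yw+c_y)\rangle\tag{8}$$

holds at $(v,w)=(X_x,X_y)$. For a suitable integer $q$, the squares of both sides are rational functions of $e^{(v_a-v_V)/q}$ and $e^{(w_a-w_V)/q}$. At $(X_x,X_y)$ these quantities are algebraically independent, by Lemma 1(b). Both sides are positive, so (8) holds for all $v,w\in\mathbf 1^\perp$.

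The map $f_x:s(v)\mapsto s(M_xv+c_x)$ is a bijection of the positive part of the unit sphere. Choose $V$ values of $w$ for which the vectors $f_y(s(w))$ form a basis. Then (8) shows that $f_x$ is the restriction of a linear map $Q_x$.

This map preserves norms on an open cone, so it is orthogonal. It maps the positive orthant onto itself, so it is a permutation matrix. Finally, (8) gives $Q_x^\top Q_y=I$. The same permutation therefore acts on every context, contrary to the choice of $\phi$. ∎

**Theorem 5 (the identification threshold).** Let $Z$ be exchangeable of dimension $P$, with $\binom{n-1}2\ge V\ge3$, and put $N=N_V(n)$. Then $\rho(Z)=\min(P,N)$, and the following hold for generic $\theta$.

*Uniqueness.* If $N>P$, every table in the family with the same distances is $S\Pi$ for a permutation matrix $\Pi$.

*Stability.* If $N>P$, there is a finite $\Gamma=\Gamma(\theta)$ such that (3) holds for every table in the family.

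*Sharpness.* If $N=P$, finitely many tables in the family have the same distances. If $N<P$, such tables include a manifold of dimension $P-N$.

For the softmax family, the condition $\binom{n-1}2\ge V\ge3$ follows from $N>P$. For any logit family, $N<P$ implies a continuum of tables with the same distances.

*Proof.* Always $\rho(Z)\le\min(P,N)$. By the constant-rank theorem, a generic table lies on a manifold of dimension $P-\rho(Z)$ of tables with equal distances. This proves the final assertion.

If $\rho(Z)<N$, Proposition 4 with $Z'=Z$ shows that this manifold is finite, so $\rho(Z)=P$. This proves the rank formula, uniqueness and the case $N<P$.

Let $\mathcal M$ be the $P$-dimensional set of root-probability tables in the family, and put $\gamma(S)=SS^\top$. When $N\ge P$ we have $\rho(Z)=P$, so a generic $\gamma(S)$ avoids any given definable set of dimension below $P$. The values with infinite fibre in $\mathcal M$ form such a set. This settles $N=P$.

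For stability, let $\mathcal N$ consist of three kinds of point in the compact closure $\overline{\mathcal M}$:

- points outside $\mathcal M$;
- points where $\overline{\mathcal M}$ is not a $C^1$ manifold of dimension $P$;
- remaining points where $\gamma$ is not an immersion.

The first two kinds form sets of dimension below $P$. The image of the third has dimension below $P$, by Sard's theorem. A generic $\gamma(S)$ therefore lies outside $\gamma(\mathcal N)$.

Its fibre in $\overline{\mathcal M}$ then consists of the tables $S\Pi$, and $\gamma$ is an immersion at each of them. The ratio

$$\frac{\min_\Pi\lVert S'-S\Pi\rVert_{\rm F}}{\lVert\gamma(S')-\gamma(S)\rVert_{\rm F}}$$

is bounded near these points by the immersion property, and away from them by compactness. Since $C_{xy}=\cos(D_{xy}/2)$, this gives (3).

Finally, for the softmax family, $\binom n2\ge N>P\ge n+V-2$ gives $\binom{n-1}2\ge V$. The case $V=2$ is excluded because it has $N=n-1<P$. ∎

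**Corollary 6 (the unique smallest model).** Consider a generic softmax model of size $(V,d)$ with $1\le d<\min(n,V)$ and $N>P$. Suppose a softmax model of size $(V',d')$ has the same distances, with $1\le d'<\min(n,V')$ and $P'\le P$. Then $(V',d')=(V,d)$ and, after relabelling tokens,

$$p'=p,\qquad h'_x=Bh_x+c,\qquad w'_a=B^{-\top}w_a+c'$$

for an invertible matrix $B$ and vectors $c,c'$.

*Proof.* We have $\binom n2>P'\ge n+V'-2$. Hence $\binom{n-1}2\ge V'$, and only finitely many sizes occur. Also $\rho(Z')\le P'\le P=\rho(Z)$. If $V'\le V$, Proposition 4 gives $V'=V$ and $p'=p$ after relabelling.

Suppose that some size with $V'>V$ matches on an open set, and choose an analytic selection $\phi$. At a point $\theta_0$ where $J$ has rank $P$, the equation $J=J'\partial\phi$ shows that $J'$ has rank $P$, which is maximal. Near $\phi(\theta_0)$, the second family's affinities therefore form a $P$-dimensional manifold. The first family maps submersively into that manifold near $\theta_0$. Thus every $\theta'$ near $\phi(\theta_0)$ is matched by a model with $V<V'$ tokens. Since

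$$\rho(Z)=\rho(Z')=P<N_V(n)\le N_{V'}(n),$$

this contradicts Proposition 4 with the families exchanged.

The last step is the usual linear identifiability argument [4]. The doubly centred logits have rank $d$ and factor as centred hidden states times centred read-out rows. Hence $d'\ge d$. Formula (1) increases strictly with $d$ in the stated range, so $d'=d$. Two rank factorisations of one matrix differ by an invertible $B$. ∎

## Supplementary Note 3. Larger vocabularies and wider models

Let $1\le d\le V-2$. Call a read-out *general* if any $d+1$ of its rows are affinely independent and the differences $w_a-w_V$, $a<V$, are linearly independent over $\mathbb Q$. Almost every read-out is general. Put

$$e_a(h)=\exp\{(w_a^\top h+b_a)/2\},\qquad u(h)=e(h)/\lVert e(h)\rVert.$$

By Lemma 1(b), the ratios $e_a/e_V$ are algebraically independent on every ball. The final dimension count in the next proof follows Sontag [23].

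**Theorem 7 (one token per extra dimension).** Fix a general read-out, a width $d'\le V-2$ and $n\ge(d'+2)V$. For generic $h_1,\dots,h_n$, the following hold.

*Splitting.* Every softmax model of width $d'$, with any finite vocabulary and the same distances, has $d'\ge d$. Moreover, there are a set $E$ of at most $d'-d$ original tokens, disjoint sets $I_a$ of new tokens for $a\notin E$, and constants $\kappa_i>0$ such that

$$p'(i\mid x)=\kappa_i\,p(a\mid x)\quad(i\in I_a),\qquad\sum_{i\in I_a}\kappa_i=1.$$

If $d'\le d+1$, then $E$ can be taken empty.

*Sharpness.* If $d'\ge d+2$, some such model requires $|E|=d'-d$.

*Proof.* The functions $e_a$ are linearly independent, so $S$ generically has rank $V$. Equal Gram matrices then give $S'_x=OS_x$ for a unique matrix $O$ with $O^\top O=I_V$. Its rows $o_i$ are non-zero because $S'$ is positive.

Call a row *pure* if it has one non-zero entry, and *mixed* otherwise. Let $E$ be the union of the supports of the mixed rows, so that $|E|\ne1$. For $a\notin E$, take $I_a=\{i:O_{ia}\ne0\}$ and $\kappa_i=O_{ia}^2$. It remains to prove $d+|E|\le d'$.

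Suppose $d+|E|>d'$. The matrix

$$\sum_{\rm mixed}o_io_i^\top=I-\sum_{\rm pure}o_io_i^\top$$

is diagonal, with positive entries exactly on $E$. There are therefore $|E|$ independent mixed rows. Add pure rows for $\min(d+1,V-|E|)$ distinct tokens outside $E$. This gives $\min(d+1+|E|,V)\ge d'+2$ independent rows, of which we keep $d'+2$.

The corresponding vectors $w'_i\in\mathbb R^{d'}$ are affinely dependent. Choose $\mu\ne0$ with $\sum_i\mu_i=0$ and $\sum_i\mu_iw'_i=0$. Then $\sum_i\mu_i\log S'_{xi}$ equals a constant $c$, so every $h_x$ is a zero of

$$g(h)=\sum_i\mu_i\log\langle o_i,e(h)\rangle-c.$$

We claim that $g$ vanishes on no ball in its domain. Otherwise, differentiate along a direction $v$ for which the numbers $\nu_a=w_a^\top v$ are distinct. This gives

$$\sum_i\mu_i\frac{\langle\nu\circ o_i,e\rangle}{\langle o_i,e\rangle}=0,$$

where $\circ$ is the entrywise product. By algebraic independence, the identity holds in the variables $e$. For a mixed row, $\nu\circ o_i$ is not proportional to $o_i$. Its term has a pole on $o_i^\perp$ that no other term shares, so $\mu_i=0$. The remaining terms of $g$ give an affine dependence among at most $d+1$ distinct read-out rows. This is impossible for a general read-out, and the claim follows.

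Normalise $\mu$ and each $o_i$ to unit length. The functions $g$ of this kind then form a definable family with at most

$$(d'+2)(V-1)+d'+1=(d'+2)V-1$$

parameters. Each has a zero set of dimension at most $d-1$. The batteries contained in one such zero set therefore have dimension at most $(d'+2)V-1+n(d-1)<nd$. A generic battery avoids them all.

For sharpness, apply to $d'-d$ coordinates of every $S_x$ an orthogonal matrix that is close to the identity and has no zero entries. Positivity and distances are preserved. The new logits of these tokens can be stored in $d'-d$ additional hidden coordinates. Since $S$ has rank $V$, none of the altered columns is proportional to an original column. ∎

## Supplementary Note 4. Identification from the order of distances

**Theorem 8 (order determines distance).** Fix a general read-out with $d\ge2$, and an infinite battery whose hidden states form a dense subset of an open ball $U\subset\mathbb R^d$. Let a second model, of any form, have $V'<\binom{V+1}2-1$ outcomes and satisfy

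$$D_{xy}<D_{zw}\iff D'_{xy}<D'_{zw}$$

for all contexts. Then there is a constant $\kappa>0$ such that $\lVert S'_x-S'_y\rVert^2=\kappa\lVert S_x-S_y\rVert^2$ for all $x,y$. If $V'\le V$, then $\kappa=1$.

*Proof.* Put $c(h,k)=\langle u(h),u(k)\rangle$ and $\psi(h)=\log\sum_ae_a(h)^2$. Then

$$\log c(h,k)=\psi\bigl(\tfrac{h+k}2\bigr)-\tfrac12\{\psi(h)+\psi(k)\}.$$

The function $\psi$ is strictly convex. For $h\ne k$, it follows that $c<1$ and that both partial gradients of $c$ are non-zero.

*Step 1: a continuous link.* Given $\varepsilon>0$, compactness of the sphere provides contexts $z,w$ with $h_z\ne h_w$ and $D'_{zw}<\varepsilon$. Every pair with $D_{xy}<D_{zw}$ then has $D'_{xy}<\varepsilon$. Since $u$ is Lipschitz, the map $h_x\mapsto S'_x$ extends continuously to a map $u'$ on $U$.

Put $c'(h,k)=\langle u'(h),u'(k)\rangle$. By density, a strict inequality between values of $c$ implies the weak inequality between the corresponding values of $c'$. Off the diagonal, $c$ can be perturbed in either direction, so equal values of $c$ give equal values of $c'$. Hence $c'=f\circ c$, where $f$ is defined on the open interval of off-diagonal values. It is continuous, non-decreasing and non-constant, and $f(1^-)=1$.

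*Step 2: the link is smooth.* Take a small neighbourhood $U_1\times U_2$ of an off-diagonal pair. There we can write

$$f(c(h,k))=\sum_i\alpha_i(h)\beta_i(k)$$

with at most $V'$ terms, where the $\beta_i$ are continuous and linearly independent. Choose test functions $\chi_i$ dual to the $\beta_i$. Then $\alpha_i(h)=\int f(c(h,k))\chi_i(k)\,dk$.

Using $t=c(h,k)$ as one integration variable turns this into $\int f(t)\,m_i(h,t)\,dt$, with $m_i$ smooth and, locally uniformly in $h$, compactly supported in $t$. So each $\alpha_i$ is smooth. Since $c(\cdot,k)$ is a submersion, $f$ is smooth.

*Step 3: level sets are Zariski dense.* Fix $k\in U_2$. Let $\mathcal L_t$ be a piece of the level set $\{h\in U_1:c(h,k)=t\}$, parametrised analytically by a ball in $\mathbb R^{d-1}$. Put $y_a=\log(e_a/e_V)$ for $a<V$.

Suppose a non-zero rational combination of the $y_a$ is constant on $\mathcal L_t$. Then $\mathcal L_t$ is open in a hyperplane, and by analyticity $c(\cdot,k)=t$ on that whole hyperplane. Only countably many normals can arise. If this happened for uncountably many $t$, then $c(\cdot,k)$ would be constant on uncountably many parallel hyperplanes. Its derivatives along them would vanish identically, contradicting its unique maximum at $k$.

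For all other $t$, Ax's inequality on $\mathcal L_t$ and the bound $\operatorname{trdeg}\mathbb R(y)\le d$ give

$$\operatorname{trdeg}\mathbb R(e^y)\ge(V-1)+(d-1)-d=V-2.$$

So $u(\mathcal L_t)$ is Zariski dense in the irreducible $(V-2)$-sphere

$$\mathbb S_t=\{z:\lVert z\rVert=1,\ \langle z,u(k)\rangle=t\}.$$

*Step 4: the link is a polynomial.* Fix $v\ne0$ and put $\dot u=\partial_vu(k)$, which is non-zero and orthogonal to $u(k)$. The functions

$$h\mapsto\partial_\tau^jf(c(h,k+\tau v))\big|_{\tau=0},\qquad0\le j\le V',$$

lie in the span of the $\alpha_i$. One of them, of order $r$, is therefore a combination of those of lower order. By the chain rule, with $t=c(h,k)$,

$$f^{(r)}(t)\,\langle u(h),\dot u\rangle^r+\sum_{j<r}f^{(j)}(t)\,Q_j(u(h))=0,$$

where each $Q_j$ is a polynomial of degree at most $j$.

For all but countably many $t$, Step 3 extends this polynomial identity from $u(\mathcal L_t)$ to $\mathbb S_t$. Restrict it to a great circle of $\mathbb S_t$ whose plane contains the direction $\dot u$. Only the first term contributes at frequency $r$, so $f^{(r)}(t)=0$. By continuity, $f$ is locally a polynomial, and hence a polynomial on its whole interval.

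*Step 5: the link is affine.* The set $u(U)$ is Zariski dense in the unit sphere. The kernel $f(\langle z,z'\rangle)$ therefore has rank at most $V'$ on the entire sphere. By the Funk–Hecke formula, its rank is the sum of the dimensions of the spherical harmonic spaces with non-zero Gegenbauer coefficient.

Every harmonic space of degree at least two has dimension at least $\binom{V+1}2-1$. Hence $f(t)=1-\kappa(1-t)$ with $\kappa>0$, which is the stated proportionality. This kernel has rank $V+1$ unless $\kappa=1$. ∎

A dense battery contains generic finite sub-batteries of every size. Theorems 7 and 8 therefore combine: a softmax model with $V'\le V$, width $d'\le\min(d+1,V-2)$ and the same ordering of distances is a relabelling of the original.

## Supplementary Note 5. Scope of the hypotheses

**Remark 9.**

*Genericity is needed.* Let tokens be pairs $(i,a)$ with $i\in\{0,1\}$, and put

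$$p(i,a\mid x)=\pi_x(i)\,q(a\mid x),\qquad\pi_x=(\cos^2\alpha_x,\sin^2\alpha_x),$$

where $0<\alpha_x<\pi/2$ and $q$ has width $d-1$. This model has width $d$, and its affinities are $\cos(\alpha_x-\alpha_y)$ times those of $q$. A small common shift of all $\alpha_x$ changes the predictions and preserves every distance. For even $V$, no single $\Gamma$ can therefore serve all generic models in (3), since the inequality would extend to this example by continuity.

*The choice of distance matters.* For a softmax model,

$$\mathrm{KL}(p_x\Vert p_y)=\psi(h_y)-\psi(h_x)-\langle\nabla\psi(h_x),h_y-h_x\rangle.$$

The whole Kullback–Leibler matrix is thus a function of $n(2d+1)$ numbers. Generic identification from it requires $n(2d+1)\ge P$, that is, $n\ge V-d-1$.

*The vocabulary bound in Theorem 8 is nearly sharp.* Predicting an unordered pair of independent draws uses $\binom{V+1}2$ outcomes and gives $C'_{xy}=C_{xy}^2$. This preserves the order of the distances without preserving their ratios.
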